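# Nearly Tight Memory–Sample Tradeoffs for Detecting Matchings in Lopsided Bipartite Graphs with Applications to Graph Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A publisher can check, up to a constant gap, whether $n$ display-ad contracts can all be met by reading random impressions and keeping one counter per contract. We determine how far extra samples can replace this memory. When each contract asks for a $1/(8n)$ share of the traffic, a one-pass algorithm with $s\ge\sqrt n$ bits of memory needs $\Omega(e^{cn/s})$ samples, where $c>0$ depends only on the gap. We give an algorithm that meets this bound up to a polylogarithmic factor in the exponent, for $\sqrt n\,\mathrm{polylog}\,n\le s\le n$. Both bounds extend to large gaps and to impressions with few eligible contracts.

As an application, consider bipartite graphs with $n$ vertices per side. An $\alpha$-approximation of the maximum matching size in $q$ passes over an insertion-only stream needs $\Omega(n/(\alpha^2q^3\log n))$ bits, provided $\alpha^2q\le n/\log^3n$. This holds even if the vertices of one side arrive in random order. For polylogarithmically many passes, it matches the known upper bound up to polylogarithmic factors.

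**Categories and Subject Descriptors:** F.1.3 [Complexity Measures and Classes]; F.2.2 [Analysis of Algorithms and Problem Complexity]; G.2.2 [Graph Theory]

**General Terms:** Algorithms, Theory

**Keywords:** Bipartite Matching, Display Advertising, Streaming, Set Disjointness

## 1. INTRODUCTION

A publisher who sells display ads with guaranteed delivery promises each advertiser a number of impressions that meet its targeting rules. Before signing a contract, the publisher must know whether all of these promises can be kept. Charles, Chickering, Devanur, Jain and Sanghi [7] modeled this as a matching problem in a *lopsided* bipartite graph. One side is a set $A$ of $n$ advertisers. The other is a set $I$ of impressions, too large to store.

Advertiser $a$ has a known demand $B_a>0$. We write $p_a=B_a/|I|$, $p_{\min}=\min_ap_a$ and $p(S)=\sum_{a\in S}p_a$. The graph is seen only through independent *samples*, each of which is the neighbor set $\Gamma\subseteq A$ of a uniformly random impression. A demand vector $p$ is *feasible* if impressions can be divided fractionally among their neighbors so that each $a$ receives at least a $p_a$ share of the traffic. The Gap-Existence problem with *factor* $\alpha>1$ asks which of the following holds.

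**YES** The vector $p$ is feasible.

**NO** The vector $p/\alpha$ is not feasible.

The *gap* $\epsilon$ of [7] corresponds to $\alpha=1/(1-\epsilon)$.

The algorithm of [7] reads $O(\log n/(\epsilon^2p_{\min}))$ samples and keeps a counter for every advertiser. Its memory is therefore independent of the large side of the graph. But the answer is a single bit, and a traffic model supplies as many samples as one wants. Must the memory grow with the small side?

An algorithm with *$s$ bits of memory* reads $m\ge1$ samples in order and carries an $s$-bit state from each to the next. It may use randomness, know the position of the current sample, and compute without restriction on that sample. It must be correct with probability at least $2/3$. A *$q$-pass* algorithm reads the same sequence $q$ times. Our main results are as follows.

THEOREM 1. *There is an absolute constant $c>0$ such that the following holds for $\alpha>1$, $q,s\ge1$ and $1\le D\le n/2$. Suppose a $q$-pass algorithm with $s$ bits solves Gap-Existence with factor $\alpha$ on all instances with $p_a=1/(8n)$ and $|\Gamma|\le D$. Then*
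$$m\ \ge\ \frac1{10}\exp\left(c\min\left\{\frac{D}{\alpha q^3s},\ \sqrt{\frac{D}{\alpha q}}\right\}\right).$$
*If $D\le n/(2\alpha)$, this holds even when the NO case promises that less than a $1/\alpha$ fraction of the total demand can be delivered.*

THEOREM 2. *Suppose that always $|\Gamma|\le D$, and let $K\ge2$ be an integer.*

*(i) For $0<\epsilon\le1/2$ and $H=\ln(32n/(\epsilon p_{\min}))$, a one-pass algorithm solves Gap-Existence with gap $\epsilon$ using $(D/K+K)(H/\epsilon)^{O(1)}$ bits and $\exp(K(H/\epsilon)^{O(1)})$ samples.*

*(ii) For a factor $\alpha\ge2$, the same holds with $D/\alpha$ in place of $D$ and $\ln(32n\alpha/p_{\min})$ in place of $H/\epsilon$.*

To compare the two, take one pass and $p_a=1/(8n)$. Let $\alpha$ be a constant or lie in $[2,n]$, and put $\Delta=D/\alpha$.

- An algorithm that counts its samples in its own memory has $m\le2^s$. It therefore needs $\Omega(\sqrt\Delta)$ bits, however many samples it takes.
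- For $\sqrt\Delta\,\mathrm{polylog}\,n\le s\le\Delta$, the least possible $\ln m$ lies between $c\Delta/s-3$ and $(\Delta/s)\,\mathrm{polylog}\,n$.
- With $(1+\Delta)\,\mathrm{polylog}\,n$ bits, quasi-polynomially many samples suffice.

In particular, for a constant gap and unrestricted degrees, polynomially many samples require $\Omega(n/\log n)$ bits. The memory used in [7] is thus optimal up to polylogarithmic factors.

The lower bound also applies to ordinary graphs. An *$\alpha$-approximation* of the maximum matching size $\nu$ is a number in $[\nu/\alpha,\nu]$.

THEOREM 3. *Let $n$ be sufficiently large, $\alpha\ge1$ and $\alpha^2q\le n/\log^3n$. Any $q$-pass streaming algorithm that, with probability $2/3$, $\alpha$-approximates the maximum matching size of bipartite graphs with $n$ vertices per side uses*
$$\Omega\left(\frac{n}{\alpha^2q^3\log n}\right)$$
*bits. This holds for insertion-only streams in which the vertices of one side arrive, each with all its edges, in a uniformly random order that is the same in every pass.*

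Our hard instances contain a hidden set of high-degree advertisers, called *hubs*. The answer depends on how often an impression has a neighbor that is not a hub. For a single impression this is a set disjointness problem. The usual hard distributions for disjointness leave an $s$-bit protocol an advantage of about $s/D$, which repeated samples would amplify. We make the advantage exponentially small by randomizing the number of intersections so that many of its moments agree in the two cases. The main technical step, Lemma 7, shows that a short protocol is nearly insensitive to the remaining moments.

### Related work

The sampling algorithm of [7] builds on Motwani et al. [18] and was extended to general resource allocation by Devanur et al. [10]. These algorithms keep state for every advertiser. Exponential memory–sample lower bounds originate in the work of Raz [21] on learning parities.

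For estimating matching size in insertion-only streams, Assadi, Khanna and Li [2] gave a one-pass $\alpha$-approximation in $\tilde O(n/\alpha^2)$ space. Theorem 3 shows that this is nearly optimal. They also proved an $\Omega(n/\alpha^2)$ lower bound, but for streams with deletions. The earlier insertion-only lower bounds that we know concern factors below $3/2$ [11], or factors close to $1$ [2, 3, 6]. If *edges* arrive in random order or are sampled independently, polylogarithmic space gives polylogarithmic and even constant factors [15, 16]; see also [12]. Theorem 3 shows that grouping the edges by vertex removes this advantage.

Our algorithm computes a proportional allocation in the sense of Agrawal et al. [1], and Lemma 4 follows their level-set argument. The damped iteration comes from unbalanced matrix scaling [8]. Recomputing values recursively is standard in local algorithms [9, 16], although there one can return to a vertex. Lemma 5 is the smoothed Good–Toulmin estimator of Orlitsky et al. [20].

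The lower bound uses moment matching as in Wu and Yang [25], and a hybrid over stream positions as in [14]. Conditioning to make the players' inputs independent is due to Razborov [22] and Bar-Yossef et al. [4]. Braverman and Moitra [5] bounded the advantage in detecting one intersection. Lemma 7 controls all orders at once, for a bounded number of messages. Razborov's polynomial method [23] also controls higher orders, but it applies to quantum protocols and so stops at $\sqrt D$ bits. Hypercontractivity was used in communication lower bounds by Gavinsky et al. [13], and Girish et al. [17] bound the Fourier growth of protocols for XOR functions.

## 2. EXISTENCE PROBLEM: ALGORITHM

Give each advertiser a weight $e^{u_a}$, and divide every impression among its neighbors in proportion to their weights. Advertiser $a$ then receives
$$\ell_a(u)=e^{u_a}y_a(u),\qquad y_a(u)=\mathbf E\left[\frac{\mathbf 1\{a\in\Gamma\}}{\sum_{b\in\Gamma}e^{u_b}}\right],$$
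where the fraction is $0$ if $a\notin\Gamma$.

The algorithm repeatedly raises the weights of advertisers who receive too little. It cannot store all the weights, so it recomputes each from fresh samples when needed. It cannot store an impression either, so it keeps a random $1/K$ fraction of its neighbors and corrects for the rest with a function $\varphi$.

Let $[v]=\min\{1,\max\{1/2,v\}\}$. The parameters $\sigma,T,N,R,h$ and the function $\varphi$, which satisfies $|\varphi|\le R$, are chosen in Section 3.

**WEIGHT$(a,t)$**

- If $t=0$, return $0$.
- Set $v:=$ WEIGHT$(a,t-1)$.
- Run TRIAL$(a,v,t-1)$ a total of $N$ times. Round each outcome randomly to $\pm R$, preserving its mean. Let $\hat\ell$ be the average.
- Return $(v-\ln[\hat\ell/p_a])/(1+\sigma)$, rounded down to a multiple of $\epsilon/25$.

**TRIAL$(a,v,t)$**

- Draw a sample $\Gamma$. If $a\notin\Gamma$, return $0$.
- Keep each $b\in\Gamma\setminus\{a\}$ independently with probability $1/K$. If more than $h$ are kept, return $0$.
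- For each kept $b$, set $v_b:=$ WEIGHT$(b,t)$.
- Draw independent exponential clocks, of rate $e^v$ for $a$ and $e^{v_b}$ for each kept $b$.
- Return $\varphi(X)$, where $X$ counts the clocks that ring before that of $a$.

The algorithm outputs NO if $p(A)>1$, or if $\sigma\cdot$WEIGHT$(a,T)\ge5\epsilon/8$ for some $a$. Otherwise it outputs YES. Demands with $p(A)>1$ are infeasible, so we assume $p(A)\le1$ below.

## 3. EXISTENCE PROBLEM: ANALYSIS

### Choice of $\sigma$

Set $\sigma=\epsilon^2/(200H^2)$ and define
$$\psi_a(v,y)=v-\ln[e^vy/p_a]=\operatorname{median}\{v,\ v+\ln2,\ \ln(p_a/y)\}.$$
If $v$ changes by at most $E$ and $y$ by a factor of at most $e^E$, then $\psi_a$ changes by at most $E$. Hence the map $u\mapsto\big(\psi_a(u_a,y_a(u))/(1+\sigma)\big)_a$ is a contraction in $\ell_\infty$. Its fixed point $u^*$ satisfies
$$[\ell_a(u^*)/p_a]=e^{-\sigma u_a^*},\qquad\text{and so}\qquad 0\le u^*_a\le1/\sigma. \tag{1}$$

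LEMMA 4. *In the YES case, $\max_a\sigma u_a^*\le\epsilon/4$. In the NO case, $\max_a\sigma u_a^*\ge\epsilon$.*

PROOF. In the NO case some $a$ has $\ell_a(u^*)<(1-\epsilon)p_a$, and (1) gives $\sigma u_a^*\ge\epsilon$.

In the YES case let $S_j=\{a:u_a^*\ge\epsilon/(8\sigma)+jH\}$. By (1), each $a\in S_0$ receives at most $e^{-\epsilon/8}p_a$. An impression with a neighbor in $S_{j+1}$ gives at most $ne^{-H}\le\epsilon/32$ of itself to advertisers outside $S_j$. By feasibility, such impressions have probability at least $p(S_{j+1})$. Therefore
$$e^{-\epsilon/8}p(S_j)\ge(1-\epsilon/32)\,p(S_{j+1})\ge e^{-\epsilon/16}p(S_{j+1}),$$
and $p(S_j)\le e^{-\epsilon j/16}$. For $j=\lceil16H/\epsilon\rceil$ this is less than $p_{\min}$, so $S_j$ is empty. Thus $\sigma u_a^*\le\epsilon/8+17\sigma H^2/\epsilon\le\epsilon/4$ for every $a$. □

### Choice of $\varphi$

Let $\xi=\epsilon p_{\min}/200$ and $R=\xi^{-2K}$. Let $\Lambda$ be Poisson with mean $\beta=2\ln(1/\xi)$, and set
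$$\varphi(j)=(1-K)^j\,\mathbf{Pr}[\Lambda\ge j].$$

LEMMA 5. *We have $|\varphi|\le R$. If $X\sim\mathrm{Bin}(k,1/K)$, then $|\mathbf E\,\varphi(X)-\mathbf 1\{k=0\}|\le\xi$.*

PROOF. By Markov's inequality, $|\varphi(j)|\le\mathbf E(K-1)^\Lambda=e^{\beta(K-2)}\le R$. For $k=0$ the mean is $1$. For $k\ge1$,
$$\frac{\mathbf E\,\varphi(X)}{(1-1/K)^k}=\mathbf E\sum_{j\le\Lambda}(-1)^j\binom kj=\mathbf E\,(-1)^\Lambda\binom{k-1}{\Lambda}=e^{-\beta}L_{k-1}(\beta).$$
Here $L_i$ is the Laguerre polynomial, which satisfies $|L_i(\beta)|\le e^{\beta/2}$ for $\beta\ge0$ [24, (7.21.3)]. □

### Choice of the depth and number of trials

Let $\delta=\xi/n$ and set
$$T=\left\lceil\frac2\sigma\ln\frac8\epsilon\right\rceil,\qquad N=\left\lceil\frac{2R^2}{\xi^2}\ln\frac{2T}\delta\right\rceil,\qquad h=\left\lceil\frac{6D}K+\log_2\frac R\xi\right\rceil.$$
Define $E_0=1/\sigma$ and $E_t=E_{t-1}/(1+\sigma)+\epsilon/8$.

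LEMMA 6. *For $t\le T$, WEIGHT$(a,t)$ is within $E_t$ of $u_a^*$ with probability at least $1-t\delta/T$.*

PROOF. The case $t=0$ follows from (1). For $t\ge1$, call a value returned at level $t-1$ *accurate* if it is within $E_{t-1}$ of its coordinate of $u^*$. Condition on an accurate $v$, and consider one trial with $a\in\Gamma$.

Imagine that values and clocks are generated for *all* $b\in\Gamma\setminus\{a\}$. They are independent of which elements are kept, since recursive calls use fresh samples. Let $k$ count the clocks that ring before that of $a$. Given the clocks, $X\sim\mathrm{Bin}(k,1/K)$.

Since $h\ge6D/K$, the Chernoff bound shows that more than $h$ elements are kept with probability at most $2^{-h}\le\xi/R$. By Lemma 5, the mean outcome of a trial is therefore within $2\xi$ of
$$\mathbf{Pr}[a\in\Gamma,\ k=0]=\mathbf E\left[\frac{\mathbf 1\{a\in\Gamma\}\,e^v}{e^v+\sum_{b\in\Gamma\setminus\{a\}}e^{v_b}}\right].$$
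Replacing every inaccurate $v_b$ by $u_b^*$ changes this by at most $n\delta=\xi$. The result equals $e^vy$, where $y$ is within a factor $e^{E_{t-1}}$ of $y_a(u^*)$.

By Hoeffding's inequality, $|\hat\ell-e^vy|\le4\xi\le\epsilon p_a/50$ except with probability $\delta/T$. This error changes $\ln[\hat\ell/p_a]$ by at most $\epsilon/25$, and the final rounding costs another $\epsilon/25$. So the returned value is within $\epsilon/8$ of $\psi_a(v,y)/(1+\sigma)$. The latter is within $E_{t-1}/(1+\sigma)$ of $u_a^*$. □

PROOF OF THEOREM 2. (i) We have $\sigma E_T\le(1+\sigma)^{-T}+\epsilon(1+\sigma)/8<3\epsilon/8$. By Lemmas 4 and 6, the output is correct with probability at least $1-n\delta>2/3$.

Returned values are multiples of $\epsilon/25$ in $[0,T]$, so each takes $O(H)$ bits. Each of the $T$ levels of the stack holds at most $h+1$ advertisers with their values, and a constant number of counters. Now $h=O(D/K+KH)$, $\ln N=O(KH)$ and $T=(H/\epsilon)^{O(1)}$, which gives the memory bound. The number of samples is at most $n(3Nh)^T$.

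(ii) Thin every sample by keeping each element with probability $2/\alpha$. Replace it by the empty set if more than $D'=\lceil12D/\alpha+\log_2(2\alpha/p_{\min})\rceil$ elements remain.

If $p$ was feasible, restrict its allocation to the surviving edges. Each $a$ still receives at least $2p_a/\alpha-2^{-D'}\ge3p_a/(2\alpha)$. If $p/\alpha$ was infeasible, it remains so. Apply (i) with degree bound $D'$, demands $3p/(2\alpha)$ and gap $1/3$. □

## 4. EXISTENCE PROBLEM: LOWER BOUND

We first bound how a short protocol can depend on the rate of intersections (Section 4.1). We then build instances that agree in all the low-order terms of this dependence (Section 4.2), and apply them to graph streams (Section 4.3).

### 4.1 Short Protocols and Rare Intersections

For $0\le\theta\le1/4$, define a distribution on $\{0,1\}^2$ by
$$\mu_\theta(1,1)=\theta,\qquad\mu_\theta(1,0)=\mu_\theta(0,1)=\tfrac14-\theta,\qquad\mu_\theta(0,0)=\tfrac12+\theta.$$
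Alice holds $x\in\{0,1\}^d$ and Bob holds $y\in\{0,1\}^d$. The pairs $(x_j,y_j)$ are independent with law $\mu_\theta$.

LEMMA 7. *Consider a randomized protocol with $r$ alternating messages of $s\ge1$ bits each, whose transcript determines its output. It outputs YES with probability $Q(\theta)=\sum_kQ_k\theta^k$, a polynomial that satisfies*
$$\sum_k|Q_k|z^k\le2\exp(800\,r^3sz)\qquad\text{for }0\le z\le\frac1{400r}.$$

The left side is convex in $Q$, so we may fix any public coins. A transcript $\tau$ of the first $t$ messages then has probability $F_\tau(x)G_\tau(y)$. Here $F_\tau(x)\in[0,1]$ is the probability that Alice sends her messages in $\tau$ on receiving Bob's, and $G_\tau(y)$ is defined symmetrically. There are at most $2^{\bar s}$ such transcripts, where $\bar s=rs$.

A *type vector* $w$ gives each coordinate one of three types.

- **X**: $x_j$ is uniform and $y_j=0$.
- **Y**: $x_j=0$ and $y_j$ is uniform.
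- **XY**: $x_j$ and $y_j$ are uniform and independent.

Given $w$, the inputs $x$ and $y$ are independent. Let $W_J$ be the distribution of $w$ that has type XY on $J\subseteq[d]$, and independent uniform types from $\{\mathrm X,\mathrm Y\}$ elsewhere.

Let $\chi_J(x)=(-1)^{\sum_{j\in J}x_j}$. Suppressing $\tau$, and with $0/0=0$, write
$$F(w)=\mathbf E_wF_\tau(x),\qquad f_J(w)=\frac{\mathbf E_w[F_\tau(x)\chi_J(x)]}{F(w)},$$
and define $G(w)$ and $g_J(w)$ likewise. Summing over transcripts of $t$ messages, put
$$U_t(z)=\sum_Jz^{|J|}\mathop{\mathbf E}_{w\sim W_J}\sum_\tau FG\,f_J^2,\qquad V_t(z)=\sum_Jz^{|J|}\mathop{\mathbf E}_{w\sim W_J}\sum_\tau FG\,g_J^2.$$
These measure what the transcript reveals about each player's input on coordinates where an intersection is possible. The next lemma bounds each in terms of the other.

LEMMA 8. *Let $\kappa=1+1/r$. For $t\le r$ and $0\le z\le1/(32r)$,*
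$$U_t(z)\le e^{64\bar srz}\,V_t(\kappa z)+e^{-\bar s}.$$
*The same holds with $U$ and $V$ exchanged.*

PROOF. We use the hypercontractive inequality [19, Chapter 9]. For a real function $\phi$ on a uniform cube and $0\le\zeta\le1$, it states that $\sum_J\zeta^{|J|}\hat\phi(J)^2\le(\mathbf E|\phi|^{1+\zeta})^{2/(1+\zeta)}$. If $|\phi|\le1$ and $\mathbf E|\phi|=\rho>0$, it follows that
$$\frac1\rho\sum_J\zeta^{|J|}\hat\phi(J)^2\le\rho^{(1-\zeta)/(1+\zeta)}\le\rho^{1-2\zeta}. \tag{2}$$

Fix $\tau$, $J$ and a vector $w$ in the support of $W_J$. For a partition $J=J_1\sqcup J_2$, let $w'$ be $w$ with $J_2$ changed to type X. The law of $x$ is the same under $w$ and $w'$. The law of $y$ under $w'$ is its law under $w$ conditioned on $y_{J_2}=0$. Hence $G(w')\le2^{|J_2|}G(w)$.

For every $y$,
$$1=\prod_{j\in J}\big(2\cdot\mathbf 1\{y_j=0\}-(-1)^{y_j}\big).$$
Expand the product, multiply by $G_\tau(y)$, and take expectations under $w$. This gives
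$$G(w)=\sum_{J=J_1\sqcup J_2}(-1)^{|J_1|}G(w')\,g_{J_1}(w').$$
Apply Cauchy–Schwarz with the weights $\kappa^{-|J_1|}(r+1)^{-|J_2|}$, which sum to $1$. Then use $G(w')\le2^{|J_2|}G(w)$ and divide by $G(w)$. We obtain
$$G(w)\le\sum_{J=J_1\sqcup J_2}\kappa^{|J_1|}(2r+2)^{|J_2|}\,G(w')\,g_{J_1}(w')^2, \tag{3}$$
which also holds trivially if $G(w)=0$.

Substitute (3) into $U_t$. The vector $w'$ has the law $W_{J_1}$ conditioned on all of $J_2$ having type X, an event of probability $2^{-|J_2|}$. With $\zeta=(4r+4)z\le8rz\le1/4$, we get
$$U_t(z)\le\sum_{J_1}(\kappa z)^{|J_1|}\mathop{\mathbf E}_{w\sim W_{J_1}}\sum_\tau G\,g_{J_1}^2\Big(F\sum_{J_2\text{ of type X}}\zeta^{|J_2|}f_{J_1\cup J_2}^2\Big).$$

Apply (2) to $\phi=F_\tau\chi_{J_1}$, on the coordinates where $x$ is uniform. The term in parentheses is at most $F^{1-2\zeta}$. Considering separately $F\ge e^{-4\bar s}$ and $F<e^{-4\bar s}$ gives
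$$F^{1-2\zeta}\le e^{8\bar s\zeta}F+e^{-2\bar s}.$$
The first term contributes at most $e^{64\bar srz}V_t(\kappa z)$.

For the second term, note that $y$ has the same law under types XY and Y. So for each $\tau$,
$$\sum_{J_1}(\kappa z)^{|J_1|}\mathop{\mathbf E}_{W_{J_1}}\big[G\,g_{J_1}^2\big]=\mathop{\mathbf E}_{W_\emptyset}\sum_{J_1\text{ of type Y}}(2\kappa z)^{|J_1|}G\,g_{J_1}^2\le1,$$
by (2) with $\phi=G_\tau$ and $4\kappa z\le1$. The second term thus contributes at most $2^{\bar s}e^{-2\bar s}\le e^{-\bar s}$. Exchanging the players gives the other inequality. □

PROOF OF LEMMA 7. Let $\Phi_t=\max\{U_t,V_t\}$. This function is nondecreasing in $z\ge0$, and $\Phi_0=1$.

Suppose Alice sends message $t$. Then $G$ and $g_J$ do not change, and summing $F$ over her possible messages gives its previous value. Hence $V_t=V_{t-1}$. Similarly, $U_t=U_{t-1}$ if Bob sends it. In both cases Lemma 8 yields
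$$\Phi_t(z)\le e^{64\bar srz}\,\Phi_{t-1}(\kappa z)+e^{-\bar s}.$$
Since $\kappa^r<3$, we may iterate this whenever $z\le1/(96r)$, obtaining
$$\Phi_r(z)\le e^{192\bar sr^2z}(1+re^{-\bar s})\le2e^{192r^3sz}. \tag{4}$$

The law $\mu_0$ is the average of types X and Y. The signed measure $\mu_\theta-\mu_0$ is $4\theta(-1)^{x_j+y_j}$ times the law of type XY. Expanding $\mu_\theta^{\otimes d}$, a complete transcript $\tau$ therefore has probability
$$\sum_J(4\theta)^{|J|}\mathop{\mathbf E}_{w\sim W_J}\big[FG\,f_Jg_J\big].$$
Sum over the accepting transcripts and use $|f_Jg_J|\le(f_J^2+g_J^2)/2$. This gives $\sum_k|Q_k|z^k\le\Phi_r(4z)$, and (4) completes the proof. □

### 4.2 Using Lemma 7 to Bound the Memory

LEMMA 9. *Let $M\ge1$ be an integer and $0<\gamma<1$. There are distributions $\pi_{\rm YES}$ and $\pi_{\rm NO}$ on $[0,5M^2/\gamma]$ whose first $M$ moments agree, such that $\pi_{\rm YES}([1,\infty))=1$ and $\pi_{\rm NO}(\{0\})\ge1-\gamma$.*

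PROOF. Let $L=1+4M^2/\gamma$ and $P(\lambda)=T_M\big(\frac{L+1-2\lambda}{L-1}\big)$, where $T_M$ is the Chebyshev polynomial. There are points $1=\lambda_0<\dots<\lambda_M=L$ with $P(\lambda_i)=(-1)^i$.

Lagrange interpolation gives weights $\omega_i$ such that $f(0)=\sum_i\omega_if(\lambda_i)$ for all polynomials $f$ of degree at most $M$. The sign of $\omega_i$ is $(-1)^i$. Hence $\sum_i\omega_i=1$ and
$$\sum_i|\omega_i|=P(0)=T_M\Big(1+\frac2{L-1}\Big)\le\cosh\frac{2M}{\sqrt{L-1}}=\cosh\sqrt\gamma\le1+\gamma.$$

Let $\omega^+$ and $\omega^-$ be the positive and negative parts of $\omega$, viewed as measures. The mass $\eta$ of $\omega^-$ is at most $\gamma/2$. Take $\pi_{\rm YES}=\omega^+/(1+\eta)$ and $\pi_{\rm NO}=(\delta_0+\omega^-)/(1+\eta)$, where $\delta_0$ is the point mass at $0$. □

**The instances.** For $d\le n/2$, partition $A$ into $d$ blocks whose sizes differ by at most one. Independently in each block, choose a uniformly random advertiser as its *hub*. An impression of *rate* $\theta$ has, independently in each block,

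- the hub as its neighbor, with probability $1/4-\theta$;
- one uniformly random non-hub as its neighbor, with probability $\theta$;
- no neighbor, with probability $3/4$.

In the *YES world*, each sample independently draws $\lambda\sim\pi_{\rm YES}$ and has rate $\lambda/d$. The *NO world* uses $\pi_{\rm NO}$. In both worlds the hubs are drawn once and shared by all samples.

We will always take
$$1\le M\le10^{-6}\min\left\{\frac{\gamma d}{q^3s},\ \sqrt{\frac{\gamma d}q}\right\}. \tag{5}$$
All rates are then at most $\theta_*=5M^2/(\gamma d)<1/8$.

LEMMA 10. *Under (5), a $q$-pass algorithm with $s$ bits and $m$ samples outputs YES in the two worlds with probabilities that differ by at most $2me^{-M/2}$.*

PROOF. Move from one world to the other by changing the samples one at a time, keeping the hubs fixed. Consider the step that changes sample $i$. Let $Q(\theta)$ be the probability of YES when sample $i$ has rate $\theta$, the earlier samples follow the NO world, and the later ones follow the YES world.

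We realize $Q$ by a protocol. Public coins choose a uniformly random ordered pair $(a_j,a_j')$ of distinct advertisers in each block $j$. Alice makes $a_j$ the hub if $x_j=0$, and makes $a'_j$ the hub if $x_j=1$. Bob takes sample $i$ to be $\{a_j:y_j=1\}$.

The hub of block $j$ is uniform and independent of $(x_j,y_j)$. Bob's sample contains it when $(x_j,y_j)=(0,1)$, and contains a uniformly random non-hub when $(x_j,y_j)=(1,1)$. So, given the hubs, his sample has exactly rate $\theta$.

Alice generates all the other samples from the hubs. In each pass she sends Bob the state just before sample $i$, and he returns the state just after it. Finally she announces the output. This uses $r=2q+1\le3q$ messages.

By (5), $e\theta_*\le1/(400r)$ and $800r^3s\cdot e\theta_*\le M/2$. Terms of $Q$ of degree at most $M$ have the same mean under the two distributions of rates. By Lemma 7, this step changes the probability of YES by at most
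$$\sum_{k>M}|Q_k|\theta_*^k\le e^{-M}\sum_k|Q_k|(e\theta_*)^k\le2e^{-M/2}.$$
Summing over the $m$ steps proves the lemma. □

PROOF OF THEOREM 1. Take $d=D$ and $\gamma=1/(20\alpha)$. Let $M$ be the integer part of the right side of (5), and let $c=10^{-6}/40$. If $M=0$, the claimed bound is less than $1$, so assume $M\ge1$.

In the YES world, divide half of each impression equally among its hub neighbors and half among its other neighbors. A hub neighbor exists with probability greater than $1/8$. By symmetry among the blocks, each hub receives more than $1/(16d)\ge1/(8n)$. A non-hub neighbor exists with probability at least $1-1/e>1/2$, and each block has at most $n/d$ non-hubs. So each non-hub receives more than $1/(4n)$, and the demands are feasible.

In the NO world, the non-hubs together receive at most $\gamma$. There are at least $n/2$ of them, so under $p/\alpha$ they demand at least $1/(16\alpha)>\gamma$. If moreover $D\le n/(2\alpha)$, the demand that can be delivered is at most $D/(8n)+\gamma<1/(8\alpha)$, out of a total of $1/8$.

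These conditions hold with slack. We may therefore approximate the sample distributions by rational ones, obtaining finite graphs with integer demands and changing the probability of YES arbitrarily little. Lemma 10 now gives $1/3\le2me^{-M/2}$, which implies the stated bound. □

### 4.3 Graph Streams

PROOF OF THEOREM 3. Take $\gamma=1/(20\alpha)$ and $d=\lfloor\gamma n\rfloor$. Again let $M$ be the integer part of the right side of (5). We claim that $M=O(\log n)$, and may assume $M\ge1$.

Draw $n$ samples from one of the two worlds. Regard them as the neighborhoods of $n$ vertices, labeled by a public uniformly random permutation. The samples are exchangeable, so given the labeled graph, its vertices arrive in uniformly random order.

In the YES world, let each arriving vertex choose a uniformly random non-hub neighbor, if it has one. Given the hubs, these choices are independent, and each vertex chooses a given non-hub with probability at least $1/(2n)$. The expected number of distinct non-hubs chosen is thus at least $(1-e^{-1/2})(n-d)>n/3$. By the bounded differences inequality, $\nu\ge n/4$ with probability $1-o(1)$.

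In the NO world, the hubs together with the vertices having $\lambda\ne0$ form a vertex cover. Since $\gamma n\to\infty$, with probability $1-o(1)$ we have
$$\nu\le d+2\gamma n\le\frac{3n}{20\alpha}<\frac n{4\alpha}.$$

Comparing an $\alpha$-approximation with $n/(4\alpha)$ therefore distinguishes the worlds with advantage $1/3-o(1)$. Lemma 10 with $m=n$ proves the claim.

Since $\gamma d=\Theta(n/\alpha^2)$, it follows that
$$\min\left\{\frac n{\alpha^2q^3s},\ \sqrt{\frac n{\alpha^2q}}\right\}=O(\log n).$$
The second term is at least $\log^{3/2}n$ by hypothesis. For large $n$ the first term must therefore be $O(\log n)$. □

## 5. CONCLUDING REMARKS

Theorems 1 and 2 agree only up to a polylogarithmic factor in the exponent. Even when a whole impression fits in memory, our algorithm uses quasi-polynomially many samples, so it is not a practical replacement for that of [7]. We do not know whether polynomially many samples and $D\,\mathrm{polylog}\,n$ bits suffice for a constant gap.

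The factor $q^3$ comes from analyzing protocols one message at a time. A version of Lemma 7 that depends only on the total communication would replace it by $q$.

Our hard graphs rely on impressions of high degree. The bounds therefore do not determine the space needed to estimate matching size in sparse graphs.
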